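# Bootstrapping a Lexicon and a Grammar from a Few Known Words in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows the types of words can parse, and a learner that can parse can infer the types of words. Oates et al. (2004) asked for a learner that provably acquires both from positive examples and a few known words. This paper gives a polynomial-time solution based on one condition: the word-count vectors of the examples have full rank. The seed words proposed by Oates et al. guarantee that the language contains such a sample. From any such sample of raw strings, with as few as one sentence per unknown word, we compute the free-group image of every word's category. This holds for categories of any order and grammars of any ambiguity. From unlabeled derivation trees, we compute every Montague type up to type raising. For a broad class of lexicons these methods give the exact lexicon, after which the grammar can be learned as if the trees were given. The free group does not see modifiers. Recovering them is NP-hard in the worst case, but for first-order lexicons it can be done from random text under a nondegeneracy condition.

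## Introduction

Learning a grammar from strings is much harder than learning it from trees. Reversible context-free grammars can be inferred efficiently from unlabeled derivation trees (Sakakibara 1992). Categorial grammars with one category per word can be inferred by unification from trees in which the functors are marked (Buszkowski & Penn 1990; Kanazawa 1996). With strings alone, the general method is to search through the possible trees, and consistent learning is NP-hard even with one category per word (Costa Florêncio 2002).

Oates et al. (2004) proposed that the missing trees could come from lexical semantics. They showed that for some grammars the semantic types of the words determine the tree of every sentence. They also showed a converse. Given the grammar and the direction of every function application, all types follow from the types of the non-terminals that never act as functions. Those non-terminals correspond to concrete words, such as nouns, which a learner might acquire by association. Their goal was to join the two results in a learner that starts from these *seed* words and provably converges on the whole lexicon and grammar.

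The difficulty is that each result assumes what the other is supposed to supply. The natural remedy is to work outward from the seeds, learning a word whenever it is the only unknown in a sentence. That process cannot start if every sentence contains several unknown words, and it must also cope with sentences that have many parses.

The key to our approach is to learn a little about every word at once. Each sentence gives an equation in a free group, and this equation does not depend on how the sentence is parsed. We expand the equations in power series. The first-order terms form a linear system whose matrix is the table of word counts. Each later order gives a system with the *same* matrix, and its right side is computed from word order and the terms already found. If the matrix has full rank, a bounded number of rounds solves the equations exactly. No sentence is parsed until the rounds are over.

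The main contributions are (1) a proof that the seeds of Oates et al. force full rank, (2) a polynomial-time algorithm that recovers all categories from raw strings up to their free-group image, (3) a polynomial-time algorithm that recovers all semantic types from unlabeled trees up to type raising, and (4) a bootstrapping learner built on these results. A final section treats modifiers.

## Background

This section fixes the grammars to be learned and reviews the free-group interpretation of categories.

### Types, Categories and Grammars

Fix a finite set of $r$ *basic types*, including the sentence type $t$. If $\alpha$ and $\beta$ are types, so is $\langle\alpha,\beta\rangle$. A *lexicon* gives one type to each word of a finite vocabulary $\Sigma$.

An unlabeled derivation tree (UDT) is a binary tree with words at its leaves. It is *valid with type* $\beta$ if its nodes can be typed as follows. The leaves have their lexical types and the root has type $\beta$. Each interior node of type $\gamma$ has a *functor* child of some type $\langle\alpha,\gamma\rangle$ and an *argument* child of type $\alpha$, in either order.

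A *category* is a type with directions. The category $A/B$ combines with a $B$ on its right to give an $A$, and $B\backslash A$ combines with a $B$ on its left. Erasing directions turns both into $\langle B,A\rangle$. A lexicon of categories defines a *categorial grammar*, whose sentences are the strings that derive $t$ by these two rules. Table 1 is a running example.

**Table 1: A small lexicon. The first three words are seeds.**

| Word | Category | Image |
|---|---|---|
| Isabel | $e$ | $e$ |
| dog | $n$ | $n$ |
| so | $q$ | $q$ |
| the | $e/n$ | $en^{-1}$ |
| rests | $e\backslash t$ | $e^{-1}t$ |
| loves | $(e\backslash t)/e$ | $e^{-1}te^{-1}$ |
| thinks | $(e\backslash t)/q$ | $e^{-1}tq^{-1}$ |
| that | $q/t$ | $qt^{-1}$ |
| big | $n/n$ | $1$ |

A *typed grammar* is a context-free grammar in Chomsky Normal Form, without useless symbols, whose non-terminals carry types. The start symbol $S$ has type $t$, each production $X\to w$ agrees with the lexicon, and each production $X\to YZ$ is a function application. The grammar is *directed* if the same holds with categories in place of types. Many non-terminals may share a category, so a directed grammar can impose constraints, such as agreement, that its lexicon does not express.

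A non-terminal *never applies* if it is not the functor in any production. A typed grammar is *grounded* in a set of seed words if every non-terminal that never applies, other than $S$, derives some string of seeds. This is the hypothesis of the type inference theorem of Oates et al., expressed in terms of words.

### Categories as Elements of a Free Group

Let $F$ be the free group on the basic types. The *spelling* of a basic type is the type itself. The spelling of $A/B$ is that of $A$ followed by the formal inverse of that of $B$. The spelling of $B\backslash A$ is the formal inverse of that of $B$ followed by that of $A$. The *image* $[A]$ is the element of $F$ that $A$ spells. Both rules of application preserve products of images. So if a string derives $A$, the images of its words multiply to $[A]$.

A category is *cancellation-free* if its spelling is a reduced word. It is *standard* if it has no subterm $B\backslash(A/C)$, which means that right arguments are taken before left ones. It is *first-order* if all of its arguments are basic types. A lexicon has one of these properties if all of its categories do.

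A first-order category has a *frame* $(x,L,R)$, where $x$ is its final result and $L$ and $R$ list its left and right arguments in surface order. Its spelling is $L^{-1}xR^{-1}$. A frame determines a standard category, and categories with the same frame generate the same sentences in a first-order lexicon. Every category in Table 1 is standard and first-order. All but that of *big* are cancellation-free, including the recursive pair *thinks* and *that*.

## Inferring Categories from Strings

In this section we show that the conclusion of type inference can be reached, at the level of images, with no knowledge of the grammar.

### Spanning Samples

An *example* is a string paired with a category, or a UDT paired with a type. A sentence is paired with $t$, and a seed is a one-word example. A lexicon *fits* a sample if every string derives its category, or every tree is valid with its type.

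The *count matrix* of a sample has a row for each example and a column for each word that occurs. Its entries are numbers of occurrences. The sample is *spanning* if this matrix has full column rank over $\mathbb Q$.

For instance, take the seeds *Isabel* and *dog* with the sentences *the dog rests*, *Isabel loves the dog* and *the dog loves the dog*. This sample is spanning, although each sentence contains two different unknown words.

A *probabilistic version* of a grammar gives its productions positive probabilities under which derivations terminate almost surely. Let $\mu$ be the minimum, over productions $\pi$, of the probability of $\pi$ times the probability that its left side occurs in a derivation.

**Theorem 1** *Let $G$ be a typed grammar over $\Sigma$ that is grounded in a set $K$ of seeds. Then $K$ and some $|\Sigma|-|K|$ sentences of $G$ have a count matrix of rank $|\Sigma|$. For any probabilistic version of $G$, the seeds together with $(8|\Sigma|+32\ln(1/\delta))/\mu$ independent sentences have rank $|\Sigma|$ with probability at least $1-\delta$.*

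**Proof:** Let $\varphi:\Sigma\to\mathbb Q$ vanish on $K$, and extend it additively to strings. Call numbers $m_X$ *additive* if $m_S=0$, $m_X=m_Y+m_Z$ for each production $X\to YZ$, and $m_X=\varphi(w)$ for each production $X\to w$.

If additive numbers exist, then $\varphi=0$. To see this, note that every string derived from $X$ has value $m_X$. We show that $m_X=0$ by induction on the size of the type of $X$. If $X$ never applies, it is $S$ or derives a string of seeds. Otherwise $X$ is the functor in a production whose other two non-terminals have smaller types, and $m_X$ is the difference of their numbers. Every word occurs in a lexical production, so $\varphi=0$.

Suppose $\varphi$ vanishes on every sentence. Two strings derived from $X$ can be placed in the same context, so they have the same value $m_X$. These values are additive, and $\varphi=0$. Thus the seeds and sentences have rank $|\Sigma|$, and the $|K|$ seed rows extend to a basis.

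For the second claim we show that $\varphi\ne0$ implies $\Pr[\varphi(s)\neq0]\ge\mu/4$. Suppose not. Let $m_X$ be a most probable value of $\varphi$ on strings generated from $X$, and let $\epsilon_X$ be the probability of any other value. Condition on the whole derivation except the subtree at the first occurrence of $X$ in preorder. That subtree is a fresh sample from $X$, and at most one of its values makes $\varphi(s)=0$. Hence
$$\Pr[X\text{ occurs}]\,\epsilon_X<\mu/4 .$$
It follows that $\epsilon_X<p(\pi)/4\le 1/4$ for every production $\pi$ of $X$, where $p(\pi)$ is its probability.

If $\pi$ is $X\to YZ$, the value $m_Y+m_Z$ has probability at least $(3/4)^2p(\pi)>\epsilon_X$, so it equals $m_X$. Likewise $m_X=\varphi(w)$ if $\pi$ is $X\to w$. Also $m_S=0$. The numbers are additive, which contradicts $\varphi\neq0$.

Until the rank is full, each new sentence therefore raises it with probability at least $\mu/4$. The stated number of trials has an expected number of successes at least $\max(2|\Sigma|,\,8\ln(1/\delta))$, and the Chernoff bound completes the proof. □

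### Lifting Word Counts to Word Order

We represent $F$ by $2\times2$ matrices of polynomials in a variable $z$. Number the basic types $b_1,\dots,b_r$, and put
$$u_i=(1,\,i)^{\mathsf T},\qquad v_i=(-i,\,1)^{\mathsf T},\qquad \rho(b_i)=I+z\,u_iv_i^{\mathsf T}.$$
Since $v_i^{\mathsf T}u_j=j-i$, we have $\rho(b_i^k)=I+kz\,u_iv_i^{\mathsf T}$ for every integer $k$. Write $|g|$ for the reduced length of $g\in F$.

**Lemma 1** *The matrix $\rho(g)$ has constant term $I$, degree at most $|g|$, and integer coefficients of absolute value at most $(1+2r^2)^{|g|}$. The map $\rho$ is injective, and $g$ can be recovered from $\rho(g)$ in time polynomial in $|g|$ and $r$.*

**Proof:** The bounds follow by multiplying out, since $u_iv_i^{\mathsf T}$ has absolute row sums at most $2r^2$. Write $g\neq1$ as $b_{i_1}^{k_1}\cdots b_{i_d}^{k_d}$, with non-zero exponents and distinct adjacent indices. Then $\rho(g)$ has degree exactly $d$, with leading coefficient
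$$k_1\cdots k_d\,(i_2-i_1)\cdots(i_d-i_{d-1})\;u_{i_1}v_{i_d}^{\mathsf T}\neq0 .$$
So $\rho(g)\ne I$, and the column space of this coefficient reveals $i_1$. The exponent $k_1$ is the only $k$ for which $\rho(b_{i_1}^{-k})\rho(g)$ has degree below $d$. Try $k=\pm1,\pm2,\dots$, remove the first syllable, and repeat. □

**Theorem 2** *Let $(s_1,A_1),(s_2,A_2),\dots$ be a spanning sample of strings over $\Sigma$. There is at most one homomorphism $h:\Sigma^*\to F$ with $h(s_j)=[A_j]$ for all $j$. If it exists, it can be computed deterministically in time polynomial in the size of the sample and in $\ell=\max_w|h(w)|$. In particular, all lexicons that fit the sample give each word the same image, and these images can be computed in polynomial time.*

**Proof:** Keep $|\Sigma|$ examples whose count matrix $C$ is invertible. Give each word an unknown matrix of formal power series over $\mathbb Q$,
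$$M_w=I+X_{w,1}z+X_{w,2}z^2+\cdots .$$
For each kept example $s_j=w_1\cdots w_m$, consider the equation
$$M_{w_1}\cdots M_{w_m}=\rho([A_j]).\tag{1}$$

Compare coefficients of $z^k$. A term on the left that uses some $X_{w,k}$ must take $I$ from every other factor. Let $E_{j,k}$ be the coefficient of $z^k$ obtained when each $M_w$ is truncated below degree $k$, and let $R_{j,k}$ be the coefficient on the right. Then
$$\sum_{w}C_{jw}\,X_{w,k}=R_{j,k}-E_{j,k}.\tag{2}$$
The right side of (2) depends only on coefficients of degree less than $k$. Since $C$ is invertible, (2) determines all the $X_{w,k}$, entry by entry. By induction on $k$, system (1) has exactly one solution. If $h$ exists, then $M_w=\rho(h(w))$ is a solution. Lemma 1 therefore shows that $h$ is unique.

The algorithm solves (2) for $k=1,2,\dots$ and stops when the polynomials found so far satisfy (1) exactly. This happens by round $\max(\ell,1)$. When it happens, uniqueness shows that the polynomials are the $\rho(h(w))$, and Lemma 1 decodes them.

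Each $X_{w,k}$ is a coefficient of $\rho(h(w))$, so it has $O(\ell\log(2r))$ bits. A product along an example of length $m$ has degree at most $m\ell$ and coefficients of $O(m\ell\log(2r))$ bits. All of the arithmetic is thus polynomial. □

Theorems 1 and 2 remove the grammar from the type inference theorem of Oates et al. For a directed grammar, the same seeds and one raw sentence per unknown word determine every image. The sentences may be long, may be chosen by an adversary subject to the rank condition, and may each have exponentially many parses. The grammar may be any context-free refinement of the lexicon.

The proof uses nothing but the group equations. It therefore applies equally to the Lambek calculus, and to words with several categories of the same image, such as $e$ and $t/(e\backslash t)$.

For the Lambek calculus, Theorem 2 recovers everything that an arbitrary spanning sample can be guaranteed to determine. Pentus (1994) proved that two Lambek types have the same image exactly when both derive a common type $D$. Either of them then fits the spanning sample whose only example is $(w,D)$.

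## Inferring Types from Unlabeled Derivation Trees

Trees reveal more than strings, because the learner no longer needs an invariant that ignores bracketing. This section uses the undirected types of Oates et al. The learner is given neither the grammar nor the direction of any application.

One ambiguity cannot be removed. Call a type *raised* if it has the form $\langle\langle\alpha,\beta\rangle,\beta\rangle$, and call it *low* if none of its subterms is raised. Define the *lowering* of a type by $b^\downarrow=b$ for basic $b$, and
$$\langle\alpha,\beta\rangle^\downarrow=\begin{cases}\gamma&\text{if }\alpha^\downarrow=\langle\gamma,\beta^\downarrow\rangle\text{ for some }\gamma,\\ \langle\alpha^\downarrow,\beta^\downarrow\rangle&\text{otherwise.}\end{cases}$$
A lowered type is low. Lowering all types keeps every valid tree valid, since in the first case the two children simply exchange the roles of functor and argument. We therefore assume that the types given in the sample are low, and we look for a low lexicon.

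**Lemma 2** *Suppose a lexicon, low or not, fits a spanning sample of trees. Let $D$ initially contain all subterms of the given types. Whenever a node has type $\beta\in D$ and its argument child has type $\alpha\in D$, add $\langle\alpha,\beta\rangle$ to $D$. Then $D$ eventually contains the type of every node.*

**Proof:** The set $D$ is always closed under subterms. Suppose the process stops, and let $\tau$ be a smallest node type outside $D$. No functor child has type $\tau$, since its parent and sibling would have smaller types and $\tau$ would have been added.

Define $\varphi$ on node types in order of size. Put $\varphi=0$ on $D$ and $\varphi(\tau)=1$. If $\langle\alpha,\beta\rangle\notin D$ is the type of some functor child, put $\varphi(\langle\alpha,\beta\rangle)=\varphi(\beta)-\varphi(\alpha)$. Put $\varphi=0$ in all other cases.

The value at each interior node is now the sum of the values at its children, and every root has value zero. The values of the words thus lie in the kernel of the count matrix, so they vanish. Then all node values vanish, which contradicts $\varphi(\tau)=1$. □

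**Theorem 3** *At most one low lexicon fits a spanning sample of trees, and every lexicon that fits lowers to it. This lexicon can be computed, or shown not to exist, in time polynomial in the size of the sample. Types are written with shared subterms.*

**Proof:** Suppose some low lexicon fits. An *item* is a node of a sample tree or a subterm of a given type. Let $N$ be the number of items and $\Theta$ the set of their types. By Lemma 2, $\Theta$ is closed under subterms. We first find out which items have equal types, without knowing what those types are.

We define equivalence relations $\sim_k$ on $\Theta$, starting with a single class for $k=0$. Given $\sim_k$, form the rational vector space whose basis consists of the basic types and one vector $\omega_k(\sigma,\tau)$ for each unordered pair consisting of the classes of $\sigma$ and $\tau$. Put
$$v_k(b)=b,\qquad v_k(\langle\alpha,\beta\rangle)=v_k(\beta)-v_k(\alpha)+\omega_k(\alpha,\langle\alpha,\beta\rangle).\tag{3}$$
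Let $\sigma\sim_{k+1}\tau$ hold if $\sigma\sim_k\tau$ and $v_k(\sigma)=v_k(\tau)$.

*The learner can compute these relations on items.* Suppose it knows $\sim_k$. It computes $v_k$ on subterms of given types directly from (3). If a node of type $\beta$ has children of types $\sigma$ and $\tau$, then
$$v_k(\beta)=v_k(\sigma)+v_k(\tau)-\omega_k(\sigma,\tau),\tag{4}$$
whichever child is the functor. The $\omega_k$ terms are known. Summing (4) over a tree therefore gives the sum of $v_k$ over its leaves. The count matrix has full column rank, so these sums determine $v_k$ on every word. Equation (4) then determines it on every node, and this gives $\sim_{k+1}$.

*The relations stabilize at equality.* Since $|\Theta|\le N$, we have ${\sim_{k+1}}={\sim_k}$ for some $k<N$. Fix this $k$ and drop the subscript. Then $v$ is constant on classes.

The *pair* of a complex type $\sigma=\langle\alpha,\beta\rangle$ is the unordered pair of the classes of $\alpha$ and $\sigma$. If $\langle\alpha,\beta\rangle$ and $\langle\alpha',\beta'\rangle$ have the same pair, then (4) gives $v_j(\beta)=v_j(\beta')$ for every $j\le k$. Hence $\beta\sim\beta'$.

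Order $\Theta$ by size, breaking ties arbitrarily, and call the least member of each class its *representative*. Basic types have distinct values of $v$, so they are representatives. By (3), the span of $v(\Theta)$ contains every basic type in $\Theta$ and the basis vector of every pair that occurs. Its dimension is at most the number of classes. So there are at least as many complex representatives as pairs.

Distinct complex representatives $\sigma=\langle\alpha,\beta\rangle$ and $\sigma'=\langle\alpha',\beta'\rangle$ have distinct pairs. Otherwise $\sigma\sim\alpha'$ and $\sigma'\sim\alpha$, which gives $\sigma\le\alpha'<\sigma'\le\alpha<\sigma$. It follows that every pair is the pair of a representative.

Suppose some type is not a representative, and let $\tau=\langle\alpha,\beta\rangle$ be the least such type. Let $\sigma=\langle\alpha',\beta'\rangle$ be the representative with the same pair. Since $\sigma$ is equivalent to $\tau$ or to $\alpha$, we have $\sigma<\tau$. So $\alpha,\beta,\alpha',\beta'$ are all representatives, and $\beta=\beta'$. There are two ways for the pairs to match.

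1. If $\sigma\sim\tau$ and $\alpha'\sim\alpha$, then $\alpha'=\alpha$ and $\tau=\sigma$. But $\tau$ is not a representative.
2. If $\sigma\sim\alpha$ and $\alpha'\sim\tau$, then $\alpha=\sigma$ and $\tau=\langle\langle\alpha',\beta\rangle,\beta\rangle$. But $\tau$ is low.

Both are impossible, so $\sim$ is equality.

*Equalities determine the types.* Initially the learner knows the types of the classes containing subterms of given types. Suppose it knows the type $\beta$ of a node and the type $\alpha$ of one child, but not the type of the other child. The known types are closed under subterms, so the unknown child must be the functor. Its class receives the type $\langle\alpha,\beta\rangle$. By Lemma 2, this process reaches every node.

The procedure depends only on the sample and returns whichever low lexicon we assumed to fit, so that lexicon is unique. It makes at most $N$ rounds, each solving a linear system of polynomial size. If any step fails, or the result is not a low lexicon that fits, then no lexicon fits. □

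Theorem 3 places no restriction on the types. It covers modifiers and higher-order functions, and it remains polynomial when the types would be exponentially long if written out.

## Bootstrapping Lexicon and Syntax

We now return to raw strings and pass from images to exact categories.

Concatenate the spellings of the words of a sentence and append $t^{-1}$. A *linking* of the sentence is a non-crossing perfect matching that joins each letter to an inverse letter. The sentence *cancels uniquely* if it has only one linking.

**Theorem 4** *Let $\lambda$ be a standard, cancellation-free lexicon that fits a spanning sample of seeds and sentences. Suppose that either*

1. *$\lambda$ is first-order, or*
2. *the seeds and the sentences that cancel uniquely already have full rank on the vocabulary of the sample.*

*Then $\lambda$ can be computed from the sample in time polynomial in the sizes of the sample and of $\lambda$.*

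**Proof:** Theorem 2 gives the images, which here equal the spellings. A category is first-order exactly when its spelling has one positive letter. In case 1 each spelling is $L^{-1}xR^{-1}$, and we read off the frame.

In case 2, count the linkings of each sentence by dynamic programming over intervals, and keep the sentences that have just one. The *head* of a phrase is the word reached by descending through functor children.

A derivation produces a linking from the bottom up. The invariant is that the unmatched letters of a phrase belong to its head, spell its category, and lie under no link. An application with argument category $B$ links the unmatched letters of the argument to the adjacent inverse spelling of $B$ in the functor. This preserves the invariant. Finally, the remaining $t$ is linked to the appended $t^{-1}$.

Two word occurrences are linked exactly when one is the head of an argument taken by the other. The unique linking therefore gives the dependency tree of the sentence, together with its root. Because $\lambda$ is standard, each head takes its right dependents from nearest to farthest and then its left dependents in the same way. This gives the derivation tree with its functors marked.

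Assign a variable to the category of each word and node. Write the equations imposed by the applications, the roots and the seeds, as in Buszkowski & Penn (1990). Since $\lambda$ is a solution, there is a most general unifier, computable in polynomial time. Regard its free variables as new basic types and erase directions. The result fits a spanning sample of trees, so by Lemma 2 it contains no basic type beyond those given. The unifier thus has no free variables, and it equals $\lambda$. □

Some extra condition is needed above first order. With seeds $f:t/x$ and $g:y\backslash t$, the sentence $f\,w\,g$ allows both $x/(y\backslash t)$ and $(t/x)\backslash y$ for $w$, and these have the same spelling.

Case 2 includes the higher-order example of Oates et al. Write $v$ for the verb-phrase type, so that *the* is $(t/v)/n$ and *hates* is $v/(t/v)$. The sentences *the dog rests* and *the cat hates the dog* cancel uniquely. With the seeds *dog*, *cat* and *rests*, they determine both categories.

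For the last step we use the following result of Sakakibara (1992). Call a grammar *reversible* if no two productions differ only in their left sides, or only in one non-terminal on their right sides. His algorithm has polynomial update time and, given the UDTs of a reversible grammar, converges to a grammar with the same UDTs.

**Corollary** *Let $G$ be a directed grammar, grounded in $K$, with a standard, cancellation-free lexicon. Suppose the lexicon is first-order, or that $K$ and the uniquely cancelling sentences of $G$ have rank $|\Sigma|$. There is a learner that receives the categories of $K$ and an enumeration of $L(G)$, updates in time polynomial in the sizes of its data and of the lexicon, and has these properties.*

1. *It never outputs a wrong category. It outputs the entire lexicon as soon as its examples satisfy Theorem 4 on all of $\Sigma$, which can happen after $|\Sigma|-|K|$ sentences.*
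2. *If $G$ is equivalent to the categorial grammar of its lexicon, the learner has then identified $L(G)$, however ambiguous $G$ is.*
3. *If $G$ is reversible and each of its sentences has one derivation under the lexicon, the learner converges to a grammar with the same UDTs as $G$.*

**Proof:** After each sentence, test whether the sample is spanning. If it is, run Theorem 2 and test the two conditions of Theorem 4 on the resulting spellings. If either holds, output the categories. By Theorem 1 or by hypothesis, the tests eventually succeed on all of $\Sigma$ and continue to succeed. This proves the first two claims. For the third, parse all stored and future sentences with the lexicon. Each has one derivation, which must have the shape of its derivation in $G$. Pass these trees to Sakakibara's algorithm. □

The uniqueness required in the third claim concerns derivations that respect the learned directions. It is implied by, and is weaker than, having one semantically valid parse. For a first-order lexicon and random sentences, Theorem 1 bounds the number of sentences needed to learn the lexicon.

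## Modifiers

A first-order category fails to be cancellation-free when its result equals its outermost left or right argument. We call such a word a *modifier*. Adjectives, prepositions and conjunctions are typical examples. Its image is $V^{-1}$ for a possibly empty positive word $V$, and its frame $(x,L,R)$ satisfies
$$R=R'x\ \text{ and }\ V=R'L,\qquad\text{or}\qquad L=xL'\ \text{ and }\ V=RL'.\tag{5}$$
Theorem 2 thus identifies the modifiers and leaves at most $2r(|V|+1)$ frames for each.

### The Worst Case

**Theorem 5** *It is NP-hard to decide whether some first-order lexicon fits a spanning sample of seeds and sentences. This holds with three basic types and six fixed seeds.*

**Proof:** The seeds are
$$a:x,\quad a':y,\quad f:t/x,\quad f':t/y,\quad g:y\backslash x,\quad g':x\backslash y .$$
For every other word $m$, include the sentence $f'\,m\,a\,g'$. This makes the sample spanning and forces $m$ to have image $1$. By (5), its category is $b/b$ or $b\backslash b$ for a basic type $b$. The sentence is derivable exactly when that category is $x/x$ or $y/y$. Read these as true and false.

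A derivation of $f\,m_1m_2m_3\,a\,g'g$ must grow outward from $a$ and apply $f$ last. The phrase being built has type $x$, then $y$, then $x$. So the sentence is derivable exactly when the types modified by $m_3,m_2,m_1$ form a string in $x^*y^*x^*$. Only $yxy$ is excluded, and the sentence expresses the clause $m_1\vee\neg m_2\vee m_3$. Symmetrically, $f'\,m_1m_2m_3\,a'\,g\,g'$ expresses $\neg m_1\vee m_2\vee\neg m_3$.

The sentences $f\,\top\,a$ and $f'\bot\,a'$ force two words $\top$ and $\bot$ to be true and false. Given a 3-CNF formula, introduce a word for each literal. Make the words $m$ and $\bar m$ of opposite literals complementary with the clauses $m\vee\neg\top\vee\bar m$ and $\neg m\vee\bot\vee\neg\bar m$. Express a clause $l_1\vee l_2\vee l_3$ as $l_1\vee\neg\bar l_2\vee l_3$. A lexicon fits if and only if the formula is satisfiable. □

### Random Text

Frequencies can supply what the equations omit. Take a standard first-order lexicon with a seed $a_x$ of category $x$ for each basic type $x$. Give each word a probability $p_w>0$, with sum one over the words of each result type. An *$x$-phrase* is generated by choosing a word with result $x$ and then generating its arguments independently. A sentence is a $t$-phrase.

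Assume that $\mathbb E|s|^4\le\Lambda^4$. Assume also that $p_w\Pr[\text{an }x\text{-phrase occurs}]\ge\mu>0$ for every word $w$ with result $x$.

The *argument vector* of a word counts its arguments of each basic type. We need one nondegeneracy condition, with a parameter $\kappa\ge1$:

> Each unit vector in $\mathbb Q^r$ is a linear combination of the unit vector of $t$ and the argument vectors of non-modifiers, with coefficients of total absolute value at most $\kappa$.

It holds with $\kappa=1$ if each basic type other than $t$ is the only argument of some non-modifier.

**Theorem 6** *Under these assumptions, the exact lexicon can be computed from the seeds and independent random sentences with probability at least $1-\delta$. The time and number of sentences are polynomial in $|\Sigma|,\Lambda,\kappa,1/\mu$ and $1/\delta$.*

**Proof:** Binarize the grammar with private non-terminals for each word. The result is directed and grounded, and each production has parameter at least $\mu$ in Theorem 1. Each word occurs with probability at least $\mu$, so it has at most $\Lambda/\mu$ arguments. Theorems 1 and 2 now give all images, and hence the frames of all non-modifiers.

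Let $c\in\mathbb R^\Sigma$ be the count vector of a sentence and $N_x$ its number of $x$-phrases. Let $\tau_x$ be the mean count vector of an $x$-phrase, and write $\tau(L)$ for the sum of these vectors over a list $L$. Averaging over occurrences of $w$, let $P_w$ be the mean count vector of the rest of the sentence, and $Q_w$ that of the part to the left of $w$. The context of a phrase is independent of its contents, so a word with frame $(x,L,R)$ satisfies
$$P_w=P_{a_x}+\tau(L)+\tau(R),\qquad Q_w=Q_{a_x}+\tau(L).\tag{6}$$

We have $\tau_t=\mathbb Ec$. By the nondegeneracy condition, every $\tau_x$ is a combination of $\tau_t$ and the differences in (6) for non-modifiers. The coefficients have total absolute value at most $\kappa$ and can be found by linear programming.

For a modifier $w$ with image $V^{-1}$ and result $x$, equations (5) and (6) give
$$P_w-\tau(V)=\Pi_x,\qquad\text{where}\quad \Pi_x=P_{a_x}+\tau_x=\mathbb E[N_xc]/\mathbb EN_x .$$
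This identifies $x$, provided the vectors $\Pi_x$ are well separated.

Fix $x\ne y$ and write $N_x/\mathbb EN_x-N_y/\mathbb EN_y=d\cdot c$. Here $d_u$ is $1/\mathbb EN_x$ if $u$ has result $x$, is $-1/\mathbb EN_y$ if $u$ has result $y$, and is zero otherwise. Then $\|d\|_\infty\le1/\mu$, $d\cdot\tau_t=0$, and
$$d\cdot(\Pi_x-\Pi_y)=\operatorname{Var}(d\cdot c).$$
Let $\Delta_u$ be the sum of $d\cdot\tau_b$ over the arguments $b$ of $u$, and let $\Delta=\max_u|\Delta_u|$. Nondegeneracy gives $|d\cdot\tau_x|\le\kappa\Delta$. Expanding an $x$-phrase by its head gives
$$d\cdot\tau_x=1/\mathbb EN_x+\sum_{u\text{ with result }x}p_u\Delta_u .$$
Since $\mathbb EN_x\le\Lambda$, it follows that $\Delta\ge1/(2\kappa\Lambda)$.

Take $u$ with $|\Delta_u|=\Delta$, and let $b$ be its result. Condition on everything outside the first $b$-phrase in preorder. Choosing the head $u$ instead of $a_b$ changes the conditional mean of $d\cdot c$ by $\Delta_u$. The conditional variance is therefore at least $\min(p_u,p_{a_b})\Delta^2/2$, and $\operatorname{Var}(d\cdot c)\ge\mu\Delta^2/2$. Hence
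$$\|\Pi_x-\Pi_y\|_1\ge\frac{\mu^2}{8\kappa^2\Lambda^2}.$$

It remains to find $L$. Apply the linear map that sends each word to the exponent sums of its image. This map sends $\tau_b$ to the unit vector of $b$, so by (6) it sends $Q_w-Q_{a_x}$ to the integer vector that counts the members of $L$. By (5), $L$ is a suffix of $V$, or is $x$ followed by a suffix of $V$. Two such lists with equal counts are equal. Thus $L$ is determined, and the image then determines $R$.

Each coordinate of $P_w$ and $Q_w$ is a ratio of expectations of variables bounded by $|s|^2$, with denominator at least $\mu$. Chebyshev's inequality and a union bound give any inverse-polynomial accuracy from polynomially many sentences. That suffices to choose the nearest $\Pi_x$ and to round the counts of $L$ correctly. □

## Conclusion

The bootstrapping learner sought by Oates et al. (2004) exists for a broad class of grammars, and it runs in polynomial time. Theorem 1 showed that their seeds force a rank condition on word counts. Under that condition, Theorem 2 recovered all free-group images from strings, and Theorem 3 recovered all types up to raising from trees. Theorem 4 and its corollary gave the exact lexicon and grammar. Theorems 5 and 6 separated the worst case from the random case for modifiers.

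The closest learning results are those of Kanazawa (1996) and of Dudau-Sofronie, Tellier & Tommasi (2001). Both handle categorial grammars from strings by exponential search, and the latter assumes that every word's semantic type is given. Delpeuch (2014) proved related problems of lifting semantic types to be NP-complete. Seginer (2002) obtained a fast learner for vocabularies of two words. Bisk & Hockenmaier (2012) induced categories from a few seed classes, without a convergence guarantee.

Among distributional methods, Clark & Eyraud (2007) learn substitutable languages in polynomial time from sentences that share entire contexts. Clark & Fijalkow (2020) estimate probabilistic grammars with an anchor word for each non-terminal, and Theorem 6 uses seeds in a similar way. We know of no earlier polynomial-time method that recovers a categorial lexicon of unbounded size from every full-rank sample of raw strings.

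Several ingredients come from elsewhere. The linear terms of (1) express the count invariant of van Benthem (1986). Yokomori (2003) used linear equations in word counts to learn very simple grammars. Hotz (1980) showed that a group presented by the productions of a grammar depends only on its language. The lifting in Theorem 2 is Hensel's method applied to an expansion in the style of Magnus (1935), and its uniqueness claim reflects the classical theory of nonsingular equations in nilpotent groups (Shmel'kin 1967). The refinement in Theorem 3 was suggested by color refinement and by the use of central extensions to study free loops (Higman 1963).

Three problems remain. The results for strings require fixed argument directions and a single image for each word. Higher-order modifiers, such as verb-phrase adverbs, are recovered from trees, but from strings we obtain only their images. Finally, this paper learns the types of meanings, and inferring the λ-terms themselves needs evidence about what sentences mean.
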